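# Dimension-Free Global Optimality Bounds for ICA under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

Abstract— **Independent Component Analysis is usually performed by local optimization of a non-convex contrast, on data that follow the model only approximately. We allow the noise to be arbitrary, including non-Gaussian, signal-dependent and adversarial noise, and measure it only by its power. We construct a semidefinite relaxation of the classical cumulant contrast. For every candidate solution, the resulting optimality gap and the error in the mixing matrix bound each other, up to the noise power and a factor independent of the dimension. Rounding the relaxation recovers the mixing matrix in polynomial time, with an error of optimal order. In particular, a constant signal-to-noise ratio per channel suffices in every dimension. Under regularity conditions on the optimal components, the same algorithm approximates the minimum of the mutual information within a constant factor, with no assumption that independent components exist.**

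## I. INTRODUCTION

Most algorithms for Independent Component Analysis (ICA) search the orthogonal group for an optimum of a contrast function. The reference contrast is the mutual information, and common surrogates are built from cumulants [Comon, 1994] [Cardoso and Souloumiac, 1993]. These problems are non-convex, so the quality of a computed solution is hard to assess. [Colombo et al., 2016] proposed to relax the problem, compute an optimality gap, and convert the gap and the noise level into an error bound for the mixing matrix. They did this for joint diagonalization with a spectral relaxation. Their bound holds to first order in the noise and grows with the dimension, and they report that it seems too loose for applications.

Polynomial-time algorithms are known when the model is exact or the noise is independent and Gaussian [Frieze et al., 1996] [Arora et al., 2012] [Goyal et al., 2014] [Auddy and Yuan, 2023]. A small fraction of outliers can also be tolerated [Kothari and Steurer, 2017]. Other deviations from the model are analysed perturbatively in [Huang et al., 2015] and [Schell, 2023]. Transport distances have recently been used as contrasts for the exact model [Jha et al., 2026] [Laplante et al., 2026].

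The closest results are the robust tensor decompositions of [Barak et al., 2015], [Ma et al., 2016] and [Schramm and Steurer, 2017]. They require the perturbation of the tensor to be small in a suitable norm. A bound on the noise power does not provide this. Noise of small constant power per channel can produce a perturbation much larger than the signal in Frobenius norm and in the spectral norm of the square unfolding (Section VII-B). Noise in a single channel can make the injective norm arbitrarily large.

This paper proves three results. First, there is a computable optimality gap that determines the error of any candidate solution, up to a constant factor and the noise power. Second, a polynomial-time algorithm finds a solution whose squared error is at most a constant times the noise power, and no estimator can improve this order. Third, the algorithm is a constant-factor approximation for the mutual information and Wasserstein contrasts, under conditions on the marginals of the optimal solution. All constants are independent of the dimension. To our knowledge these are the first polynomial-time guarantees for ICA under arbitrary noise of constant power per channel.

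Several ingredients come from earlier work. Projecting data onto a well-behaved set is a standard principle of robust statistics [Zhu et al., 2022], and the use of certifiably bounded moments follows [Kothari and Steurer, 2017]. The second-moment constraint and the Gaussian contraction in the rounding come from [Ma et al., 2016]. The main new step is Lemma 2. It controls the effect of the noise by a quadratic form whose *trace* is at most a constant times the noise power. The rounding is designed to lose only a constant factor in this total.

Section II describes the model and Section III the relaxation. The main theorem is stated in Section IV and proved in Section V. Section VI treats non-orthogonal mixing and the model-free problems. Section VII shows that the bound is optimal and that joint diagonalization does not attain it.

## II. ICA with Arbitrary Noise

Fix an integer $d\ge3$ and a number $K\ge1$, and let $n\ge2$. A random vector $s\in\mathbf R^n$ is *admissible* if its coordinates are independent, with mean zero, unit variance and $E s_i^{4d}\le K$. The observations are

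$$x_m=U_0s_m+\varepsilon_m,\qquad m=1,\dots,N,\qquad \Delta=\frac1N\sum_{m=1}^N|\varepsilon_m|^2 .\tag{1}$$

Here $U_0$ is orthogonal and the $s_m$ are independent copies of an admissible $s$. The vectors $\varepsilon_m$ are arbitrary and may depend on $U_0$ and on the whole sample. The noise power $\Delta$ is not known to the algorithm.

Let $\kappa_k$ denote the $k$-th cumulant, and define the non-Gaussianity of source $i$ by $\gamma_i^2=\sum_{k=3}^d\kappa_k(s_i)^2$. Any number of the $\gamma_i$ may vanish. For matrices $\hat A$ and $A$ with columns $\hat a_i$ and $a_i$, set

$$\mathrm{err}(\hat A,A)=\min_{\pi,\ \pm}\ \sum_{i=1}^n\gamma_i^2\,|\pm\hat a_{\pi(i)}-a_i|^2,\tag{2}$$

where the minimum is over permutations and signs.

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\preceq$ for the semidefinite order. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d$ and $K$. The accuracy parameter is $\zeta\in(0,1)$, and $\bar\Delta=\Delta+\zeta$.

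Running times count arithmetic operations, with eigendecompositions treated as exact. The two convex programs below have bounded feasible sets with explicit interior points. Feasible solutions within $\zeta$ of the optimum can therefore be found in polynomial time [Grötschel et al., 1988].

## III. Semidefinite Relaxation and Optimality Gap

### A. Projection of the Data

Let $K_1=(2d)!\,4^dK+1$. Let $\mathcal K$ be the set of samples $(y_1,\dots,y_N)$ for which

$$K_1|v|^{2j}-\frac1N\sum_m\langle v,y_m\rangle^{2j}\ \text{ is a sum of squares in } v,\qquad j=1,\dots,d-1 .\tag{3}$$

This set is convex. Indeed, for $\lambda\in[0,1]$ the binary form $\lambda a^{2j}+(1-\lambda)b^{2j}-(\lambda a+(1-\lambda)b)^{2j}$ is nonnegative, hence a sum of squares. The set is also bounded and rotation invariant, and it contains every sample with all $|y_m|\le1$. Membership is a semidefinite program.

We first compute $(y_m)\in\mathcal K$ minimizing $\frac1N\sum|y_m-x_m|^2$ to within $\zeta$. Let $T_k(u)$ be the $k$-th cumulant of the empirical distribution of $\langle u,y_m\rangle$, and put $T=(T_3,\dots,T_d)$. For an orthogonal $U$ with columns $u^1,\dots,u^n$, the contrast to be maximized is

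$$\mathcal C(U)=\sum_{j=1}^n|T(u^j)|^2 .\tag{4}$$

This is the sum of squared marginal cumulants, as in [Comon, 1994].

### B. Semidefinite Relaxation

For polynomials in $u\in\mathbf R^n$, write $p\sqsubseteq q$ if $q-p$ is a sum of squares plus a multiple of $|u|^2-1$, both of degree at most $4d$. A *pseudo-measure* is a linear functional $\mu$ on polynomials of degree at most $4d$ such that $p\sqsubseteq q$ implies $\mu(p)\le\mu(q)$. Every finite measure on the sphere is one. Pseudo-measures are described by semidefinite constraints and satisfy the Cauchy–Schwarz inequality.

By (3) there is a constant $C_0$ with $|T(u)|\le C_0$ on the unit sphere. Let $\mathcal G$ be a $\sqrt{\zeta/n}$-net of the ball of radius $C_0$ in $\mathbf R^{d-2}$, of polynomial size. The relaxation has one pseudo-measure $\mu_\ell$ for each $\ell\in\mathcal G$:

$$\begin{aligned}\text{maximize}\quad&\mathrm{val}(\mu)=\sum_{\ell\in\mathcal G}\mu_\ell\big(2\langle\ell,T(u)\rangle-|\ell|^2\big)\\ \text{s.t.}\quad&\sum_{\ell\in\mathcal G}\mu_\ell(uu^T)\preceq I .\end{aligned}\tag{5}$$

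### C. Optimality Gap

An orthogonal $U$ gives a feasible point of (5): place a unit mass at each column $u^j$, with the label $\ell$ nearest to $T(u^j)$. Since $2\langle\ell,T\rangle-|\ell|^2=|T|^2-|T-\ell|^2$, its value is at least $\mathcal C(U)-\zeta$.

Let $L$ be the value of the computed solution of (5), plus $2\zeta$. Then $L\ge\max_U\mathcal C(U)$. For an orthogonal $U_*$ produced by any algorithm, define

$$\delta_{\rm opt}(U_*)=L-\mathcal C(U_*).\tag{6}$$

This bounds the suboptimality of $U_*$ for every data set, whether or not (1) holds.

### D. Rounding

For a feasible point of (5) and $\tau\ge0$, put

$$\mu_{\ge\tau}=\sum_{|\ell|\ge\tau}\mu_\ell,\qquad \Phi_\tau(X)=\mu_{\ge\tau}\big((u^TXu)\,uu^T\big).$$

Go through the *levels* $\tau=C_0,C_0/2,C_0/4,\dots$, ending with the first level $\tau_{\min}$ below $\sqrt{\zeta/n}$. At each level repeat the following trial $n^{C}\log(2/\zeta)$ times.

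1. Draw a matrix $G$ with independent standard Gaussian entries. Let $z$ be a unit eigenvector for the largest eigenvalue of $\Phi_\tau(G)$.
2. Let $\lambda$ be the largest eigenvalue of $\Phi_\tau(zz^T)$, with unit eigenvector $v$.
3. Accept $v$ if $\lambda\ge0.9$ and the projection of $v$ onto the span of all previously accepted vectors has length at most $0.05$.

The accepted vectors $v_1,\dots,v_r$ are linearly independent. Let $\tau_1,\dots,\tau_r$ be their levels. Find orthonormal $q_1,\dots,q_r$ minimizing $\sum_j\tau_j^2|q_j-v_j|^2$; this is a Procrustes problem, solved by one singular value decomposition. Complete the $q_j$ to an orthogonal matrix $\hat U$.

## IV. Error Bounds

**Theorem 1.** *Consider the model (1) with $N\ge(n/\zeta)^C$. With probability at least $1-\zeta$, both of the following hold.*

*(a) Every orthogonal matrix $U_*$ satisfies*

$$\mathrm{err}(U_*,U_0)\le C\big(\delta_{\rm opt}(U_*)+\Delta+\zeta\big),\qquad \delta_{\rm opt}(U_*)\le C\big(\mathrm{err}(U_*,U_0)+\Delta+\zeta\big).\tag{7}$$

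*(b) The matrix $\hat U$ obtained by rounding the computed solution of (5) satisfies*

$$\mathrm{err}(\hat U,U_0)+\delta_{\rm opt}(\hat U)\le C(\Delta+\zeta).\tag{8}$$

*For fixed $d$ and $K$, both $L$ and $\hat U$ are computed in time polynomial in the input size and $1/\zeta$.*

The theorem places no restriction on the size of $\Delta$ or on the position of $U_*$. Suppose that all $\gamma_i\ge\gamma$ and that the noise has power $\sigma^2$ per channel, so that $\Delta=\sigma^2n$. Then the mean squared error per column is at most $C(\sigma^2+\zeta/n)/\gamma^2$, in every dimension.

*Proof's sketch*

(i) *Sampling and projection*: the clean sample belongs to $\mathcal K$, so the projection increases the noise power by at most a constant factor.

(ii) *Perturbation of the cumulants*: the off-diagonal part of $T_k$ is controlled by the distance from the true directions and by a quadratic form of trace $O(\bar\Delta)$.

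(iii) *Characterization of the near-optimal solutions*: the constraint in (5) replaces this form by its trace. Near-optimal points must then concentrate around the true directions.

(iv) *Analysis of the rounding*: inaccurate, spurious and missing vectors are all charged to the lack of concentration.

## V. Proof of Theorem 1

All constructions are equivariant under rotations, so we take $U_0=I$, with columns $e_i$.

The relation $\sqsubseteq$ is preserved by sums, averages and multiplication by sums of squares. It includes $2pq\sqsubseteq p^2+q^2$, the Cauchy–Schwarz inequality, $u_i^2\sqsubseteq1$, and every valid inequality between quadratic forms.

We also use the following rule. A homogeneous polynomial inequality in two nonnegative variables remains valid for $\sqsubseteq$ when sums of squares are substituted for the variables. This holds because a polynomial that is nonnegative on $[0,\infty)$ has the form $\sigma_0(z)+z\sigma_1(z)$, with $\sigma_0,\sigma_1$ sums of squares and no increase in degree. All degrees below are at most $2d+4\le4d$.

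### A. Sampling and Projection

Let $\eta=\zeta/n^{2d}$. Let $\mathcal E$ be the event that every mixed empirical moment of $(s_m)$ of order at most $2d$ is within $\eta$ of its expectation. By Chebyshev's inequality, $\mathcal E$ fails with probability at most $(n+1)^{2d}K/(N\eta^2)\le\zeta/2$. We assume $\mathcal E$ from now on.

**Lemma 1.** *The sample $(s_m)$ belongs to $\mathcal K$. Consequently, $\xi_m=y_m-s_m$ satisfies $\frac1N\sum|\xi_m|^2\le4\bar\Delta$.*

*Proof.* Let $s'$ be an independent copy of $s$. The binary form $(a-b)^{2j}-a^{2j}+2ja^{2j-1}b$ is nonnegative, hence a sum of squares. Substitute $a=\langle v,s\rangle$ and $b=\langle v,s'\rangle$ and take expectations. This shows that $E\langle v,s-s'\rangle^{2j}-E\langle v,s\rangle^{2j}$ is a sum of squares.

The coordinates of $s-s'$ are independent and symmetric. So $E\langle v,s-s'\rangle^{2j}$ contains only squares of monomials, with coefficients at most $K_1-1$. Each of these has coefficient at least one in $|v|^{2j}$.

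Replacing $E$ by the sample mean adds a quadratic form in $v^{\otimes j}$ whose matrix has norm at most $n^j\eta\le1$. This proves (3). It follows that $\frac1N\sum|y_m-x_m|^2\le\bar\Delta$, and the triangle inequality gives the last claim. ∎

### B. Perturbation of the Cumulants

Set

$$t_{k,i}=T_k(e_i),\qquad t_i=|T(e_i)|,\qquad h(u)=\sum_{i\ne j}u_i^2u_j^2 .$$

On the sphere, $h=1-\sum_iu_i^4$, which vanishes exactly at the points $\pm e_i$.

**Lemma 2.** *One has $\sum_i(t_i-\gamma_i)^2\le C\bar\Delta$. Moreover, there is a matrix $R\succeq0$ with $\mathrm{Tr}\,R\le C\bar\Delta$ such that, for $3\le k\le d$ and every real $\lambda$,*

$$\lambda\Big(T_k(u)-\sum_it_{k,i}u_i^k\Big)\sqsubseteq\lambda^2h(u)+u^TRu .\tag{9}$$

*Proof.* Fix $k$ and put $F(u)=T_k(u)-\sum_i\kappa_k(s_i)u_i^k$.

*Cumulants as moments.* Let $\omega=e^{2\pi\mathrm i/k}$. For independent copies $Y_1,\dots,Y_k$ of a variable $Y$, put $\tilde Y=\sum_j\omega^jY_j$. Its cumulant of order $r$ is $\kappa_r(Y)\sum_j\omega^{jr}$. Hence [Good, 1975]

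$$E\tilde Y^r=0\quad(1\le r<k),\qquad E\tilde Y^k=k\,\kappa_k(Y).\tag{10}$$

Form $\tilde y=\tilde s+\tilde\xi$ in this way from $k$ independent uniform draws of the sample index. Let $\hat E$ be the expectation over these draws. With $u\cdot v=\sum_iu_iv_i$,

$$F(u)=\frac1k\,\mathrm{Re}\,\hat E\big[(u\cdot\tilde y)^k-(u\cdot\tilde s)^k\big]+Z(u).\tag{11}$$

Here $Z$ is the difference between the empirical and true cumulant tensors of $s$. Its entries are $O(\eta)$, so $n\|Z\|^2\le C\zeta$.

Let $\Sigma=\mathrm{Re}\,\hat E[\tilde\xi\tilde\xi^*]$. Lemma 1 gives $\mathrm{Tr}\,\Sigma\le C\bar\Delta$. Put $f_i=F(e_i)=t_{k,i}-\kappa_k(s_i)$. By (3), both $\tilde y_i$ and $\tilde s_i$ have bounded moments of order $2k-2$. Cauchy–Schwarz in (11) then gives $f_i^2\le C\Sigma_{ii}+2\|Z\|^2$. Thus $\sum_if_i^2\le C\bar\Delta$, and summing over $k$ proves the first claim.

*A Bessel inequality.* Let $g_i=\hat E[\tilde s_i^{\,k-1}\tilde\xi]\in\mathbf C^n$. Under the true law, the variables $\tilde s_i^{\,k-1}$ are independent, and they are centred by (10). Their Gram matrix is therefore diagonal and bounded. Under $\hat E$ its entries change by $O(\eta)$, so its operator norm remains bounded. Applying Bessel's inequality to each coordinate of $\tilde\xi$ yields

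$$\sum_i|g_i|^2\le C\,\mathrm{Tr}\,\Sigma .\tag{12}$$

*Expansion around one axis.* Fix $i$ and let $w=w^i=u-u_ie_i$. Put

$$a=u_i\tilde s_i,\qquad a'=u_i\tilde y_i,\qquad b=w\cdot\tilde s,\qquad b'=w\cdot\tilde y,$$

and $\phi(a,b)=(a+b)^k-a^k$. The first term of (11) contributes $\frac1k\mathrm{Re}\,\hat E[\phi(a',b')-\phi(a,b)]$ to $F(u)-F(u_ie_i)$. Replacing first $a'$ by $a$, and then $b'$ by $b$, gives

$$\phi(a',b')-\phi(a,b)=(a'-a)P_1+(b'-b)P_2+ka^{k-1}(b'-b).\tag{13}$$

Here $P_1$ and $P_2$ are forms of degree $k-1$ in $a,a',b,b'$ that depend only on $k$. Each of their monomials contains $b$ or $b'$.

Let $\alpha=|\tilde s_i|^2+|\tilde y_i|^2$, which does not depend on $u$. Let $\beta=|b|^2+|b'|^2$, which is a sum of squares in $w$. For $l=1,2$,

$$|P_l|^2\sqsubseteq C\sum_{j=1}^{k-1}\alpha^{k-1-j}\beta^j\sqsubseteq C\big(\alpha^{k-2}\beta+\beta^{k-1}\big).$$

The expectation $\hat E[\alpha^{k-2}\beta]$ is a quadratic form in $w$. It is at most $C|w|^2$ by Hölder's inequality and (3).

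Next, $\beta\sqsubseteq k\sum(\langle w,s_m\rangle^2+\langle w,y_m\rangle^2)$, where the sum is over the $k$ drawn indices. Repeated use of $(p+q)^{k-1}\sqsubseteq2^{k}(p^{k-1}+q^{k-1})$, followed by (3) for both samples, gives $\hat E\beta^{k-1}\sqsubseteq C|w|^{2k-2}\sqsubseteq C|w|^2$. Therefore

$$\hat E|P_l|^2\sqsubseteq C|w|^2,\qquad\hat E|a'-a|^2\sqsubseteq\Sigma_{ii},\qquad\hat E|b'-b|^2=w^T\Sigma w .$$

The last term of (13) has expectation $ku_i^{k-1}\,w\cdot g_i$. Also, by telescoping, $Z(u)-Z(u_ie_i)$ is a sum of $k$ terms $\langle w,z(u)\rangle$ with $|z(u)|^2\sqsubseteq\|Z\|^2$. Apply $2\lambda\,\mathrm{Re}(pq)\sqsubseteq\lambda^2|p|^2+|q|^2$ to each of these products. We obtain

$$\lambda\big(F(u)-F(u_ie_i)\big)\sqsubseteq C\big(\lambda^2|w|^2+r_i+w^T\Sigma w\big),\qquad r_i=\Sigma_{ii}+|g_i|^2+\|Z\|^2 .\tag{14}$$

By (12), $\sum_ir_i\le C\bar\Delta$.

*Summation over the axes.* Modulo $|u|^2-1$,

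$$T_k(u)-\sum_it_{k,i}u_i^k=\sum_iu_i^2\big(F(u)-F(u_ie_i)\big)-\sum_if_iu_i^k|w^i|^2 .$$

For the first sum, multiply (14) by $u_i^2$ and use

$$\sum_iu_i^2|w^i|^2=h(u),\qquad\sum_iu_i^2\,(w^i)^T\Sigma w^i\sqsubseteq2u^T\Sigma u+2\sum_i\Sigma_{ii}u_i^2 .$$

For the second, use $-\lambda f_iu_i^k|w^i|^2\sqsubseteq\lambda^2u_i^2|w^i|^2+f_i^2u_i^2$.

This bounds the left side of (9) by $C(\lambda^2h+u^TR_ku)$, where $R_k=\Sigma+\mathrm{diag}(r_i+f_i^2)$ has trace at most $C\bar\Delta$. Since $\lambda$ is arbitrary, rescaling it moves the constant onto $R_k$. Summing the resulting matrices over $k$ gives $R$. ∎

Let $\mathrm{err}_t(U)$ denote $\mathrm{err}(U,I)$ with the weights $\gamma_i^2$ replaced by $t_i^2$. By the first claim of Lemma 2, for orthogonal $U$ each of the two errors is at most twice the other plus $C\bar\Delta$. It therefore suffices to prove the theorem for $\mathrm{err}_t$.

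### C. Characterization of the Near-Optimal Solutions

For a feasible point of (5), define

$$\mathcal D(\mu)=\sum_it_i^2\big(1-\mu_{\ge t_i/2}(u_i^4)\big)+\sum_\ell|\ell|^2\mu_\ell(h).\tag{15}$$

Every term is nonnegative. The first sum measures the mass missing from the true directions, and the second measures the mass placed elsewhere.

**Lemma 3.** *Every feasible point satisfies*

$$\mathrm{val}(\mu)\le\mathcal C(I)-\tfrac18\mathcal D(\mu)+C\bar\Delta .\tag{16}$$

*Proof.* Take $\lambda=\pm\ell_k/8$ in (9), multiply by 16 and sum over $k$. This gives, for every $\ell\in\mathbf R^{d-2}$,

$$\pm2\Big(\langle\ell,T(u)\rangle-\sum_{k,i}\ell_kt_{k,i}u_i^k\Big)\sqsubseteq\tfrac14|\ell|^2h+16d\,u^TRu .\tag{17}$$

Let $\nu_i=(u_i^2+u_i^4)/2$. For $k\ge3$ we have $\pm u_i^k\sqsubseteq(u_i^2+u_i^{2k-2})/2\sqsubseteq\nu_i$. On the sphere, $\sum_i\nu_i+h/2=1$. Hence

$$2\langle\ell,T(u)\rangle-|\ell|^2\sqsubseteq\sum_i\big(2|\ell|t_i-|\ell|^2\big)\nu_i-\tfrac14|\ell|^2h+16d\,u^TRu .$$

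Apply $\mu_\ell$ and sum over $\ell$. By the constraint in (5), the last term contributes at most $16d\,\mathrm{Tr}\,R$.

The coefficient of $\nu_i$ is always at most $t_i^2$, and it is at most $\frac34t_i^2$ when $|\ell|<t_i/2$. Since $\sum_\ell\mu_\ell(\nu_i)\le1$, index $i$ contributes at most

$$t_i^2-\tfrac14t_i^2\big(1-\mu_{\ge t_i/2}(\nu_i)\big)\le t_i^2-\tfrac18t_i^2\big(1-\mu_{\ge t_i/2}(u_i^4)\big).$$

Finally, $\sum_it_i^2=\mathcal C(I)$. ∎

The computed solution has value $L-2\zeta\ge\mathcal C(I)-2\zeta$. For this solution, Lemma 3 gives

$$L\le\mathcal C(I)+C\bar\Delta,\qquad\mathcal D(\mu)\le C\bar\Delta .\tag{18}$$

*Proof of part (a).* Let $\mu^*$ be the feasible point associated with $U_*$ in Section III-C. Put $p_i=\max_j[U_*]_{ij}^2$. Then $\mu^*_{\ge\tau}(u_i^4)\le p_i$ for every $\tau$.

Rows with $p_i>1/2$ attain their maxima in distinct columns. Matching them to those columns gives squared distance at most $2(1-p_i)$. Any other row can be matched to a remaining column, with squared distance at most $2\le4(1-p_i)$ after a choice of sign. So $\mathrm{err}_t(U_*)\le4\mathcal D(\mu^*)$. Now (16), $\mathrm{val}(\mu^*)\ge\mathcal C(U_*)-\zeta$ and $\mathcal C(I)\le L$ give the first inequality of (7).

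For the second, order and sign the columns $u^i$ of $U_*$ so that $\mathrm{err}_t(U_*)=\sum_it_i^2\theta_i^2$, where $\theta_i=|u^i-e_i|$. This does not change $\mathcal C(U_*)$. For $u=u^i$ we have $1-u_i^k\le k\theta_i^2/2$ and $h(u)\le2\theta_i^2$. Using $|T(u)|^2\ge2\langle\ell,T(u)\rangle-|\ell|^2$ and (17) with $\ell=T(e_i)$, we get

$$|T(u^i)|^2\ge t_i^2-Ct_i^2\theta_i^2-\sum_{j\ne i}(t_i^2+t_j^2)(u^i_j)^2-16d\,(u^i)^TRu^i .$$

The off-diagonal entries in row $i$ of $U_*$, and those in column $i$, have squared sum at most $\theta_i^2$. Summing over $i$ gives $\mathcal C(U_*)\ge\mathcal C(I)-C\,\mathrm{err}_t(U_*)-C\bar\Delta$. Together with (18), this proves (a). ∎

### D. Analysis of the Rounding

Part (b) follows from (18), part (a) and the next lemma.

**Lemma 4.** *With probability at least $1-\zeta/2$, $\ \mathrm{err}_t(\hat U)\le C\mathcal D(\mu)+8\zeta$.*

*Proof.* We first fix a level $\tau$ and write

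$$M=\mu_{\ge\tau}(u^{\otimes4}),\qquad m_i=\mu_{\ge\tau}(u_i^4),\qquad h_i=\mu_{\ge\tau}(u_i^2-u_i^4),\qquad H_\tau=\sum_ih_i=\mu_{\ge\tau}(h).$$

Let $X$ be a tensor of order $p\in\{1,2,3\}$, and let $X_\alpha\in\mathbf R^n$ be its fibres in the last index. Cauchy–Schwarz gives $\langle X,u^{\otimes p}\rangle^2\sqsubseteq\sum_\alpha\langle X_\alpha,u\rangle^2$. The constraint in (5) then implies

$$\mu_{\ge\tau}\big(\langle X,u^{\otimes p}\rangle^2\big)\le\|X\|^2 .\tag{19}$$

In particular, $0\preceq M\preceq I$ as an $n^2\times n^2$ matrix, and $\Phi_\tau$ is a contraction in Frobenius norm.

Let $M^\circ=\sum_im_ie_i^{\otimes4}$ be the diagonal part of $M$. In an off-diagonal entry, the first index differs from one of the other three. By symmetry and $M^2\preceq M$,

$$\|M-M^\circ\|^2\le3\sum_{i\ne j}[M^2]_{ij,ij}\le3\sum_{i\ne j}M_{ij,ij}=3H_\tau .\tag{20}$$

Call an accepted vector $v$ *matched to $i$* if $\langle v,e_i\rangle^2\ge0.55$, and *spurious* if there is no such $i$. Two vectors matched to the same index would have inner product at least $0.1$ in absolute value. The acceptance rule excludes this.

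*Matched vectors are accurate.* Suppose $v$ is accepted at level $\tau$ and matched to $i$. The matrix $B=\Phi_\tau(zz^T)$ is positive semidefinite with trace at most one. Its eigenvalues other than $\lambda$ are therefore at most $0.1$, while $B_{ii}\ge0.9\cdot0.55=0.495$. For a unit vector $b\perp e_i$,

$$(b^TBe_i)^2\le\mu_{\ge\tau}\big(\langle u,z\rangle^4\big)\,\mu_{\ge\tau}\big(u_i^2\langle u,b\rangle^2\big)\le h_i .$$

Thus $|(B-B_{ii}I)e_i|^2\le h_i$, which gives $0.395^2(1-\langle v,e_i\rangle^2)\le h_i$. Hence

$$\min_\pm|v\pm e_i|^2\le13h_i .\tag{21}$$

The quantity $h_i$ can only increase as $\tau$ decreases. So (21) holds for all matched vectors accepted at levels at least $\tau$.

*Spurious vectors are few.* Let $v$ be spurious and accepted at a level $\tau'\ge\tau$. By Cauchy–Schwarz and (19),

$$0.81\le\lambda^2\le\mu_{\ge\tau'}\big(\langle u,v\rangle^4\big)\le\langle M,v^{\otimes4}\rangle .$$

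On the other hand, $\langle M^\circ,v^{\otimes4}\rangle\le0.55$.

Let $\tilde v$ be the vector obtained from $v$ by Gram–Schmidt orthonormalization, in order of acceptance. Then $\|vv^T-\tilde v\tilde v^T\|\le0.05\sqrt2$. Since $\|M-M^\circ\|_{\rm op}\le1$,

$$\langle M-M^\circ,\tilde v^{\otimes4}\rangle\ge0.26-0.1\sqrt2>0.11 .$$

The tensors $\tilde v^{\otimes4}$ are orthonormal. By (20), the number $b_\tau$ of spurious vectors accepted at levels at least $\tau$ satisfies

$$b_\tau\le250H_\tau .\tag{22}$$

*Heavy directions are proposed.* Call $i$ *heavy at level $\tau$* if $m_i\ge1-c_0$, where $c_0$ is a small absolute constant. The matrix $\Phi_\tau(e_ie_i^T)$ has Frobenius norm at most one and $(i,i)$ entry $m_i$. For heavy $i$, it is thus within $\sqrt{2c_0}$ of $e_ie_i^T$.

Write $G=G_{ii}e_ie_i^T+G'$, where $G'$ is independent of $G_{ii}$. For a unit vector $b$, Cauchy–Schwarz and (19) give

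$$\sum_{j,l}|\Phi_\tau(e_je_l^T)b|^2=\big\|\mu_{\ge\tau}\big(\langle u,b\rangle u^{\otimes3}\big)\big\|^2\le1 .$$

For symmetric $n\times n$ matrices $A_a$ and independent standard Gaussians $g_a$, one has $E\|\sum g_aA_a\|_{\rm op}\le(2\log(2n)\|\sum A_a^2\|_{\rm op})^{1/2}$ [Tropp, 2015]. Hence $\|\Phi_\tau(G')\|_{\rm op}\le3\sqrt{\log2n}$ with probability at least $1/2$. Independently, $G_{ii}\ge C_1\sqrt{\log2n}$ with probability at least $n^{-C_2}$, where $C_2$ depends only on $C_1$. When both events occur,

$$\|\Phi_\tau(G)/G_{ii}-e_ie_i^T\|_{\rm op}\le\sqrt{2c_0}+3/C_1 .$$

The matrix $e_ie_i^T$ has spectral gap one. So $zz^T$, and then $\Phi_\tau(zz^T)$, is within $O(\sqrt{c_0}+1/C_1)$ of $e_ie_i^T$ in Frobenius norm. Fix $c_0$ and $C_1$ so that this forces $\lambda\ge0.9$ and $\min_\pm|v\pm e_i|\le0.01$.

By a union bound, with probability at least $1-\zeta/2$ such a trial occurs for every level and every index heavy at that level. We assume that it does.

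*Few heavy directions are missed.* Let $J$ be the set of indices matched at levels at least $\tau$. Let $\Pi$ be the projection onto the span of all vectors accepted at those levels. Its rank is $|J|+b_\tau$. By (21) and (22),

$$\sum_{i\notin J}|\Pi e_i|^2=b_\tau+\sum_{i\in J}\big(1-|\Pi e_i|^2\big)\le263H_\tau .$$

If $i\notin J$ is heavy, its proposal was rejected by the projection test, so $|\Pi e_i|\ge0.04$. There are therefore at most $CH_\tau$ such indices.

*Summation over the levels.* The levels form a geometric sequence, so

$$\sum_\tau\tau^2H_\tau\le\tfrac43\sum_\ell|\ell|^2\mu_\ell(h)\le\tfrac43\mathcal D(\mu).\tag{23}$$

Define orthonormal vectors $v_j'$ as follows. If $v_j$ is matched to $i$, let $v_j'$ be the nearer of $\pm e_i$. Assign distinct unused coordinate vectors to the spurious $v_j$, which is possible because $r\le n$. The optimality of the $q_j$ and (21)–(23) give

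$$\sum_j\tau_j^2|q_j-v_j'|^2\le4\sum_j\tau_j^2|v_j-v_j'|^2\le C\mathcal D(\mu).\tag{24}$$

Pair each matched index with its column $q_j$, and pair the remaining indices arbitrarily. With the best sign, any index $i$ contributes at most $2t_i^2$ to the error. Indices with $t_i<2\tau_{\min}$ thus contribute at most $8\zeta$ in total.

For every other index, let $\tau(i)$ be the level in $(t_i/4,t_i/2]$. There are three cases.

- The index is matched at a level at least $\tau(i)$. These indices contribute at most 16 times the left side of (24).
- The index is not so matched, but is heavy at level $\tau(i)$. These contribute at most $C\sum_\tau\tau^2H_\tau$.
- The index is not heavy at level $\tau(i)$. Then $1-\mu_{\ge t_i/2}(u_i^4)>c_0$, so these contribute at most $2\mathcal D(\mu)/c_0$.

Each total is at most $C\mathcal D(\mu)$. This proves Lemma 4 and completes the proof of Theorem 1. ∎

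## VI. Non-Orthogonal ICA and Model-Free Guarantees

### A. Non-Orthogonal Mixing

**Theorem 2.** *Replace $U_0$ in (1) by a square matrix $A$ with singular values in $[1,\chi]$, and let $N\ge(n\chi/\zeta)^C$. A polynomial-time algorithm returns $\hat A$ such that, with probability at least $1-\zeta$,*

$$\mathrm{err}(\hat A,A)\le C\chi^2(\Delta+\zeta).$$

*Proof.* Use accuracy $\zeta/\chi^2$ in place of $\zeta$. Write $A=PU_0$ with $U_0$ orthogonal and $I\preceq P\preceq\chi I$. Let $X$ and $Y$ have columns $x_m/\sqrt N$ and $As_m/\sqrt N$. The inequality of [Araki and Yamagami, 1981] gives

$$\|(XX^T)^{1/2}-(YY^T)^{1/2}\|\le\sqrt2\,\|X-Y\|=\sqrt{2\Delta}.$$

On $\mathcal E$ we have $\|YY^T-P^2\|\le\zeta$. Since $P\succeq I$, this implies $\|(YY^T)^{1/2}-P\|\le\zeta$.

Let $\hat P$ be $(XX^T)^{1/2}$ with its eigenvalues below one raised to one. This is the Frobenius projection onto a convex set containing $P$, so $\|\hat P-P\|^2\le C\bar\Delta$. Now

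$$\hat P^{-1}x_m=U_0s_m+\hat P^{-1}\big(\varepsilon_m+(P-\hat P)U_0s_m\big)$$

is an instance of (1) with noise power at most $C\bar\Delta$. Apply Theorem 1 and return $\hat A=\hat P\hat U$. Since $\gamma_i\le C$,

$$\mathrm{err}(\hat A,A)\le C\|\hat P-P\|^2+2\chi^2\,\mathrm{err}(\hat U,U_0).\qquad∎$$

### B. Mutual Information

Now let the data be independent copies of an arbitrary random vector $x$ with finite variance. Let $W_2$ be the quadratic Wasserstein distance between laws.

Given any orthogonal $U$ and admissible $s$, couple each observation optimally with a copy of $Us$. This puts the data in the form (1), with $E\Delta=W_2^2(x,Us)$. The algorithm does not depend on the coupling. Run it with accuracy $\zeta/n$. The error between orthogonal matrices never exceeds $Cn$, so Theorem 1 gives

$$E\,\mathrm{err}(\hat U,U)\le C\big(W_2^2(x,Us)+\zeta\big)\qquad\text{for every such pair }(U,s).\tag{25}$$

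Suppose that $x$ is centred with identity covariance. Let $\mathcal I(U)$ be the mutual information of the coordinates of $U^Tx$, that is, the relative entropy of their joint law with respect to the product of their marginals.

Call $U$ *$(\gamma,\Lambda)$-regular* if each marginal $p_i$ of $U^Tx$ has the following properties:

- its non-Gaussianity is at least $\gamma$;
- it has a density $e^{-V_i}$ with $|V_i''|\le\Lambda$;
- it satisfies Talagrand's inequality $W_2^2(\cdot,p_i)\le\Lambda\,\mathrm{KL}(\cdot\,\|\,p_i)$.

The last two properties hold, for example, for a bounded variable plus independent Gaussian noise [Zimmermann, 2013] [Otto and Villani, 2000]. Regularity places no condition on the dependence between the coordinates.

**Theorem 3.** *Let $x$ be centred with identity covariance. With polynomially many samples and in polynomial time, the algorithm returns $\hat U$ with*

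$$E\,\mathcal I(\hat U)\le\frac{C}{\gamma^2}\Big(\inf_{U\ (\gamma,\Lambda)\text{-regular}}\mathcal I(U)+\zeta\Big),$$

*where $C$ depends only on $d$ and $\Lambda$. In particular, if a global minimizer of $\mathcal I$ is regular, the global minimum is approximated within a factor independent of $n$.*

*Proof.* Let $U$ be regular with $\mathcal I(U)<\infty$. Put $y=U^Tx$ and let $s$ have law $\prod_ip_i$. Talagrand's inequality implies Gaussian tail bounds, so $s$ is admissible with $K=K(d,\Lambda)$. The inequality also passes to products with the same constant [Talagrand, 1996]. We can therefore couple $y$ and $s$ so that

$$\rho^2:=E|y-s|^2\le\Lambda\,\mathcal I(U).$$

Fix the output $\hat U$, order and sign its columns optimally, and let $Q=\hat U^TU$. Then $\|Q-I\|^2\le\mathrm{err}(\hat U,U)/\gamma^2$.

Put $V(y)=\sum_iV_i(y_i)$. The product of the marginals minimizes relative entropy among product laws, and rotations preserve differential entropy. Hence

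$$\mathcal I(\hat U)-\mathcal I(U)\le E[V(Qy)-V(y)]\le\big\langle Q-I,\,E[\nabla V(y)y^T]\big\rangle+\tfrac\Lambda2\|Q-I\|^2 .$$

Integration by parts gives $E[\nabla V(s)s^T]=I$ and $E[\nabla V(s)\nabla V(s)^T]\preceq\Lambda I$. Therefore

$$E[\nabla V(y)y^T]-I=E\big[(\nabla V(y)-\nabla V(s))y^T\big]+E\big[\nabla V(s)(y-s)^T\big].$$

By Bessel's inequality, the two terms have Frobenius norms at most $\Lambda\rho$ and $\sqrt\Lambda\,\rho$. Since $\mathrm{Tr}(Q-I)\le0$, we obtain

$$\mathcal I(\hat U)\le\mathcal I(U)+C\big(\rho^2+\|Q-I\|^2\big).$$

Take expectations and apply (25), noting that $\gamma\le C$. ∎

### C. Distance to Independence

Let $\mathcal W(U)$ be the squared $W_2$ distance from the law of $U^Tx$ to the set of product laws. For this contrast, no regularity of densities is needed.

**Theorem 4.** *Let $x$ be any random vector with finite variance, let $U$ be orthogonal and let $s$ be admissible.*

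*(a) If all $\gamma_i\ge\gamma$, then $E\,\mathcal W(\hat U)\le C\gamma^{-2}(W_2^2(x,Us)+\zeta)$.*

*(b) For every $\alpha>0$ there is a choice of $d$, depending only on $\alpha$, such that with no assumption of non-Gaussianity*

$$E\,\mathcal W(\hat U)\le C(\alpha,K)\big(W_2^2(x,Us)+\zeta\big)+\alpha n .$$

*Proof.* Let $S=\{i:\gamma_i\ge\gamma\}$. Obtain $s'$ from $s$ by replacing the coordinates outside $S$ with independent standard Gaussians. Order and sign the columns of $\hat U$ optimally, and let $U_S$ and $\hat U_S$ consist of the columns indexed by $S$.

The vector $Us'$ has the law of $U_Ss_S+(I-U_SU_S^T)g$, where $g$ is an independent standard Gaussian vector. The same holds with $\hat U$ in place of $U$. This coupling gives $W_2^2(Us',\hat Us')\le5\|U_S-\hat U_S\|^2$. Hence

$$\mathcal W(\hat U)\le3W_2^2(x,Us)+3W_2^2(s,s')+15\gamma^{-2}\,\mathrm{err}(\hat U,U).$$

In case (a), $s'=s$ and (25) concludes the proof.

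For (b), choose $d$ and $\gamma$ so that every standardized variable with $\sum_{k=3}^d\kappa_k^2<\gamma^2$ has squared $W_2$ distance at most $\alpha/3$ from the standard Gaussian. Such a choice exists. Otherwise, counterexamples with $d\to\infty$ and $\gamma=1/d$ would have all moments converging to the Gaussian ones, which forces convergence in $W_2$. With this choice, $3W_2^2(s,s')\le\alpha n$, and (25) applies again. ∎

## VII. Examples

Both examples are analytic, and $n$ is even in both.

### A. The Error Bound Has the Optimal Order

Let each source be the standardized version of the density proportional to $\exp(-z^2/2-\beta\sin z)$, with $|\beta|$ small. Its third cumulant is $\beta e^{-1/2}+O(\beta^2)$ and its higher cumulants are $O(\beta)$. So $\gamma_i$ is of order $|\beta|$, and $s$ is admissible for some $K$ depending only on $d$.

Let $f(\beta,\theta)$ be the relative entropy of a pair of sources rotated by the angle $\theta$, with respect to the unrotated pair. This function is smooth and nonnegative, and it vanishes when $\beta=0$ or $\theta=0$. Its first derivatives then vanish on both axes. Taylor's formula in each variable gives $f\le C\beta^2\theta^2$.

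Let $Q$ rotate $n/2$ disjoint pairs of coordinates by $\theta\in(0,\pi/4]$. The source density is uniformly log-concave, so Talagrand's inequality holds with an absolute constant [Otto and Villani, 2000]. Therefore

$$W_2^2(s,Qs)\le Cn\beta^2\theta^2,\qquad\mathrm{err}(Q,I)\ge cn\beta^2\theta^2 .$$

The same data can thus be explained by $U_0=I$ without noise, or by $U_0=Q$ with expected noise power at most $Cn\beta^2\theta^2$. The weights are equal, so $\sqrt{\mathrm{err}}$ obeys the triangle inequality. Every estimator therefore has expected error at least $cn\beta^2\theta^2/4$ under one of the two explanations, for every $N$.

So the error bound in (8) is optimal up to a constant, at every noise level below the trivial bound $C\sum_i\gamma_i^2$. The weights $\gamma_i^2$ in (2) also have the correct order.

### B. Joint Diagonalization Does Not Attain It

Let the sources be uniform on $\{-1,1\}$, and let $n\ge6400$. Let $\Omega$ be the permutation matrix that swaps the coordinates in pairs, and let $\sigma$ be an independent random sign. Put

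$$x=B_\sigma s,\qquad B_\sigma=(I+\sigma\beta\Omega)^{1/2},\qquad\beta^2=20/\sqrt n\le1/4 .$$

The vector $x$ is white and $E|x-s|^2\le\beta^2n=20\sqrt n$. Theorem 1 with $d=4$ therefore gives expected error $O(\sqrt n)$.

Let $C^{(4)}$ be the fourth cumulant tensor of $x$. Conditioning on $\sigma$ shows that, for a unit vector $u$,

$$C^{(4)}(u,u,\cdot,\cdot)=\beta^2(u^T\Omega u)\,\Omega+2\beta^2\,\Omega uu^T\Omega-2E_\sigma\big[B_\sigma\,\mathrm{diag}\big((B_\sigma u)_i^2\big)B_\sigma\big].$$

The last two terms together have Frobenius norm at most 5.

For a complete orthonormal set of slices, the off-diagonal cost of [Cardoso and Souloumiac, 1993] and [Colombo et al., 2016] equals $\|C^{(4)}\|^2-\Psi(U)^2$, where $\Psi(U)^2=\sum_j\|C^{(4)}(u^j,u^j,\cdot,\cdot)\|^2$. Since $\beta^2\|\Omega\|=20$,

$$\Big|\Psi(U)-20\Big(\sum_j\big((u^j)^T\Omega u^j\big)^2\Big)^{1/2}\Big|\le5\sqrt n .$$

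An eigenbasis of $\Omega$ has $\Psi\ge15\sqrt n$. Every global minimizer of the cost therefore has $\sum_j((u^j)^T\Omega u^j)^2\ge n/4$.

The diagonal of $\Omega$ is zero, so $|u^T\Omega u|\le2|u\pm e_i|$ for every $i$. Each global minimizer is thus at squared Frobenius distance at least $n/16$ from every signed permutation matrix. Exact minimization of the joint diagonalization cost fails here, although the noise power per channel tends to zero.

## VIII. Conclusions

For the relaxation (5), the optimality gap and the error in the mixing matrix are equivalent, up to the noise power and a dimension-free factor. Rounding the relaxation attains the optimal order of error in polynomial time, with no assumption on the noise. The result extends to non-orthogonal mixing matrices, with a factor given by the squared condition number. Under conditions on the optimal marginals, it also gives constant-factor guarantees for the mutual information and Wasserstein contrasts.

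The running time and sample size are polynomials of high degree, and the method is not proposed as a practical replacement for local iterations. An exponent growing with $d$ is unavoidable for statistical query algorithms, even with a single non-Gaussian source [Diakonikolas et al., 2017]. Two questions remain open: whether a purely spectral method can achieve (8), and whether the factor in Theorem 4(b) can be made independent of $\alpha$.
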